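# The Limits of Client Momentum for Byzantine-Tolerant Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tupitsa et al. (2023) combined client momentum with robust aggregation for distributed variational inequalities and asked whether their method, M-SGDA-RA, needs large batches. We determine what this combination can achieve. M-SGDA-RA converges with batch size one, but no choice of its parameters saves samples: it needs order $\kappa\,\sigma^2/(\mu^2\varepsilon)$ oracle calls per worker, where $\kappa$ is the condition number. We then consider all linear methods with constant coefficients that store $k$ vectors. For a fixed Byzantine fraction, the best factor that can replace $\kappa$ is $\Theta(k^2\kappa^{1/(2k)})$ when $k\le\ln\kappa$, and $\Theta(\ln^2\kappa)$ for every larger $k$. The lower bound holds for every translation-equivariant robust aggregator. It comes from an explicit resonance attack on a three-dimensional strongly monotone problem.

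## 1 Introduction

A robust aggregator limits the influence of Byzantine workers to roughly the spread of the regular workers' messages. Client momentum shrinks this spread by averaging over time. Together they form the standard defense for stochastic minimization (Karimireddy et al., 2021, 2022).

Averaging over time also causes delay, which is harmful when the operator rotates, as it does in games. Tupitsa et al. (2023) brought client momentum to variational inequalities (VIs), but their guarantee needs a batch size of order $1/\varepsilon$. They left open whether this is necessary, and whether it can be avoided without having workers check each other's computations. In total, their aggregation-based bounds require a number of samples proportional to the *product* of the condition number and $\sigma^2/(\mu^2\varepsilon)$.

*We find how far this product can be reduced by momentum of any order.*

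### 1.1 Setting

The goal is to find the zero $x^*$ of $F:\mathbb R^d\to\mathbb R^d$. Of the $n$ workers, $G$ are regular and $B=\delta n$ are Byzantine, with $0<\delta<1/2$. The Byzantine set is fixed. Its members see everything and may send arbitrary vectors. Data are homogeneous, since otherwise arbitrary accuracy is unattainable. Methods start at the origin, and $\|x^*\|\le R$.

**Assumptions.** We use the conditions under which M-SGDA-RA was analyzed.

**Assumption 1.** At the point $x^t$, regular worker $i$ obtains $g_i^t=g(x^t,\xi_i^t)$ from a fresh independent sample. For all $x$, $\mathbb E g(x,\xi)=F(x)$ and $\mathbb E\|g(x,\xi)-F(x)\|^2\le\sigma^2$.

**Assumption 2.** $F$ is quasi-strongly monotone and star-cocoercive:
$$\langle F(x),x-x^*\rangle\ge\max\{\mu\|x-x^*\|^2,\ \|F(x)\|^2/\ell\}\qquad\text{for all }x.$$
We write $\kappa=\ell/\mu\ge1$.

**Momentum methods.** Below, "lin" denotes linear combinations with real coefficients. The coefficients may depend on all parameters of the problem class and on $\varepsilon$, but not on $t$ or $i$.

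**Definition 1 ($k$-buffer method).** Each worker stores $k_w$ vectors $m_i^t$ and the server stores $k_s$ vectors $s^t$, with $k_w+k_s\le k$. All start at zero. Round $t=0,1,\dots$ is
$$y_i^t=\mathrm{lin}(m_i^t),\qquad \hat y^t=\mathrm{RAgg}_t(y_1^t,\dots,y_n^t),\qquad x^t=\mathrm{lin}(s^t,\hat y^t),$$
$$s^{t+1}=\mathrm{lin}(s^t,\hat y^t),\qquad m_i^{t+1}=\mathrm{lin}(m_i^t,s^t,\hat y^t,g_i^t).$$
The output is $\bar x^t=N_t^{-1}\sum_{j\le t}\theta^{t-j}x^j$, where $N_t=\sum_{j\le t}\theta^j$ and $\theta\in[0,1]$ is fixed.

The choices $\theta=0$ and $\theta=1$ give the last iterate and the uniform average. The class contains SGDA-RA, M-SGDA-RA, optimistic methods, and negative, double or higher-order momentum on either side. Batches only rescale $\sigma^2$.

Let $h_j$ be the coefficient of $g_i^{t-j}$ in $y_i^t$, with the server's vectors held fixed. Put $\sigma_t^2=\sigma^2\sum_{j\le t}h_j^2$. Two regular messages differ by at most $\rho_t^2=2\sigma_t^2$ in mean square.

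**Robust aggregation.** The following notion is due to Karimireddy et al. (2021, 2022).

**Definition 2.** $\mathrm{RAgg}_t$ is a function of the current messages and of fresh randomness. It is *$(\delta,c)$-robust* if, whenever all regular pairs satisfy $\mathbb E\|y_i-y_j\|^2\le\rho_t^2$, its mean squared distance from the regular average is at most $c\delta\rho_t^2$. It is *equivariant* if adding a vector to all inputs adds that vector to the output.

The geometric median, the coordinate-wise median and Krum are equivariant, with or without bucketing. Throughout, the aggregator is $(\delta,c)$-robust and $\chi=4c\delta+2/G$.

**Definition 3.** A method *solves the problem in $T$ rounds* if, for every admissible operator, oracle and attack, $\sup_t\mathbb E\|x^t\|<\infty$ and $\mathbb E\|\bar x^t-x^*\|^2\le\varepsilon$ for all $t\ge T$.

### 1.2 Our Contributions

For $\kappa\ge e$, define
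$$\Phi_k(\kappa)=j^2\kappa^{1/(2j)},\qquad j=\min\{k,\lfloor\ln\kappa\rfloor\}.$$

*Table 1. The factor multiplying $\sigma^2/(\mu^2\varepsilon)$ in the number of oracle calls per worker, for fixed $\delta$ and $c$. Upper bounds omit $\ln(R^2/\varepsilon)$, and $\alpha\le1$ is the momentum parameter.*

| Method | Reference | Factor | Batch size |
|---|---|---|---|
| SGDA-RA | Tupitsa et al. (2023) | $O(\kappa)$ | order $1/\varepsilon$ |
| M-SGDA-RA | Tupitsa et al. (2023) | $O(\kappa/\alpha^4)$ | order $1/\varepsilon$ |
| M-SGDA-RA | Theorem 1 | $O(\kappa)$ | 1 |
| M-SGDA-RA, any parameters | Theorem 2 | $\Omega(\kappa)$ | any |
| $k$-M-SGDA-RA | Theorem 3 | $O(\Phi_k(\kappa))$ | 1 |
| Every $k$-buffer method | Theorem 4 | $\Omega(\Phi_k(\kappa))$ | any |

- **Client momentum.** Large batches are unnecessary for M-SGDA-RA. Its sample complexity is nevertheless of the same order as that of large-batch SGDA-RA.
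- **Several buffers.** A different use of memory replaces $\kappa$ by $\kappa^{1/2},\kappa^{1/4},\kappa^{1/6},\dots$, with one message per round and no checks.
- **A matching lower bound.** This is our main result. The function $\Phi_k(\kappa)$ is optimal up to constants independent of both $k$ and $\kappa$. In particular, no number of buffers removes the factor $\ln^2\kappa$.

### 1.3 Related Work

**Byzantine-robust minimization.** Alistarh et al. (2018) prove a statistical lower bound proportional to $\delta^2\sigma^2$. Shi et al. (2025) prove lower bounds for linear messages and a worst-case aggregator. In both works, the noise term of the lower bound does not grow with $\kappa$. Ruan et al. (2026) bound the Byzantine error of robust SGD, and Gaucher et al. (2026) treat aggregation as an inexact oracle. Methods that filter workers by their history (Alistarh et al., 2018) or draw random batch sizes (Dorfman et al., 2024) lie outside Definition 1.

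**Byzantine-robust VIs.** The closest work is Tupitsa et al. (2023), which follows Adibi et al. (2022). Their aggregation-based guarantees require large batches. We know of no earlier lower bound for client momentum that couples noise with conditioning.

**On the techniques.** Polynomial descriptions of stationary methods appear in Arjevani et al. (2016) and, for games, in Azizian et al. (2020). Our frequency-domain estimates follow ideas from robust control (Paganini, 1999; Lessard et al., 2016). Lemma A.3 is a length–area version of Gonchar's (1969) argument for Zolotarev's problem. Lemma C.1 adapts the usual two-point contamination argument (see Chen et al., 2018). A related link between buffers and rational approximation arises in private streaming (Dvijotham et al., 2024).

## 2 Main Results

The lower bounds use the following standing conditions:
$$d=3,\quad \sigma>0,\quad \kappa\ge2^{13},\quad R^2\ge4\varepsilon,\quad B\ge9+\log_2\tfrac{1+c}{\delta},\quad \mathrm{RAgg}_t\text{ equivariant}.\tag{L}$$
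We write $c_0>0$ for an absolute constant.

### 2.1 Client Momentum

M-SGDA-RA is the two-buffer method
$$m_i^{t+1}=(1-\alpha)m_i^t+\alpha g_i^t,\qquad x^{t+1}=x^t-\gamma\,\mathrm{RAgg}_{t+1}(m_1^{t+1},\dots,m_n^{t+1}),$$
with $\alpha\in(0,1]$ and $\gamma>0$. Taking $\alpha=1$ gives SGDA-RA.

**Theorem 1.** Let Assumptions 1 and 2 hold and $\gamma\le\alpha/(7\ell)$. Then M-SGDA-RA satisfies
$$\mathbb E\|x^T-x^*\|^2\le2\Big(1-\frac{\gamma\mu}4\Big)^TR^2+\frac{40\chi\alpha\sigma^2}{\mu^2}.$$

The second term vanishes with $\alpha$. With $\alpha=\min\{1,\mu^2\varepsilon/(80\chi\sigma^2)\}$ and $\gamma=\alpha/(7\ell)$, batch size one therefore suffices for accuracy $\varepsilon$ in
$$O\Big(\Big(\kappa+\kappa\frac{\chi\sigma^2}{\mu^2\varepsilon}\Big)\ln\Big(2+\frac{R^2}\varepsilon\Big)\Big)$$
rounds. The proof is in Appendix B.1. The factor $\kappa$ in the noise term cannot be removed.

**Theorem 2.** Under (L), if M-SGDA-RA solves the problem in $T$ rounds, then $T\ge c_0\,\kappa\,\dfrac{\delta^2\sigma^2}{\mu^2\varepsilon}$.

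Stability on rotating operators forces $\alpha\gtrsim\gamma\ell$, while progress forces $\gamma\gtrsim1/(\mu T)$. The momentum can thus average over only about $T/\kappa$ rounds. See Appendix C.4.

### 2.2 Methods with Several Buffers

Fix an integer $1\le k\le\ln\kappa$ and a time scale $\tau\ge8k\kappa$. Set
$$\nu=\frac1{4\kappa},\quad r=1-\frac1\tau,\quad \Lambda=\kappa^{1/k},\quad \beta=\frac{4k\kappa}\tau,\quad \beta_j=\beta\Lambda^{j-k},\quad w_j=\frac{\beta_j}{\beta_1+\dots+\beta_k}.$$
Consider the following mixture of $k$ moving averages:
$$M(z)=\sum_{j=1}^k\frac{w_j\beta_jz}{1-(1-\beta_j)z}=\frac{P(z)}{Q(z)},\qquad Q(z)=\prod_{j=1}^k\big(1-(1-\beta_j)z\big).$$

By the Fejér–Riesz theorem, a strictly positive even trigonometric polynomial of degree at most $k$ equals $\varkappa^2|A(e^{i\omega})|^2$. Here $\varkappa>0$, and $A$ is a real polynomial of degree at most $k$ with $A(0)=1$ and no zeros in $|z|\le1$. Since $|M|\le1$ on the unit circle, we may define $A$ and $\varkappa$ by
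$$\varkappa^2|A|^2=|Q|^2-(1-\nu)|P|^2\qquad\text{on }|z|=1.\tag{1}$$

Let $A_j,P_j,Q_j$ be the coefficients of $z^j$. The method **$k$-M-SGDA-RA** has no server buffers:
$$x^t=\mathrm{RAgg}_t(m_{1,1}^t,\dots,m_{n,1}^t),$$
$$m_{i,j}^{t+1}=m_{i,j+1}^t+r^j\Big[A_j(x^t-m_{i,1}^t)-Q_jx^t+\frac{P_j}{M(r)}\Big(x^t-\frac{g_i^t}\ell\Big)\Big]\tag{2}$$
for $j=1,\dots,k$, where $m_{i,k+1}^t=0$. The output uses $\theta=r^2$.

With exact aggregation, this is a Mann (1953) iteration that averages past forward steps on $k$ time scales. The polynomial $A$ shapes the aggregation error, as in sigma-delta modulation. For $k=1$, the update has the form $m_i\leftarrow(1-\alpha)m_i+\alpha x-\gamma g_i$.

**Theorem 3.** Under Assumptions 1 and 2, the iterates of $k$-M-SGDA-RA are bounded in mean square, and for all $T\ge1$,
$$\mathbb E\|\bar x^T-x^*\|^2\le\frac{6R^2}{e^{2T/\tau}-1}+\frac{200\,k^2\kappa^{1/(2k)}\chi\sigma^2}{\mu^2\tau}.$$

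Choosing $\tau=\max\{8k\kappa,\ 400\,\Phi_k(\kappa)\chi\sigma^2/(\mu^2\varepsilon)\}$ solves the problem in
$$O\Big(\Big(k\kappa+\Phi_k(\kappa)\frac{\chi\sigma^2}{\mu^2\varepsilon}\Big)\ln\Big(2+\frac{R^2}\varepsilon\Big)\Big)$$
rounds. Buffers beyond $\lfloor\ln\kappa\rfloor$ are left unused. The proof is in Appendix B.2.

### 2.3 The Lower Bound

**Theorem 4.** Under (L), for every $k\ge1$, a $k$-buffer method that solves the problem in $T$ rounds has
$$T\ge c_0\Big(\kappa+\Phi_k(\kappa)\frac{\delta^2\sigma^2}{\mu^2\varepsilon}\Big).$$
This holds even if the method only has to handle $\mu$-strongly monotone, $\ell$-cocoercive operators with additive Gaussian noise.

Fix $\delta$, $c$ and $R^2/\varepsilon$, and let the noise term dominate. Theorems 3 and 4 then agree up to constants, uniformly in $k$ and $\kappa$. Batching does not affect the conclusion, because it divides $\sigma^2$ and multiplies the cost of a round by the same number.

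We outline the attack here and give the proof in Appendix C. The hard operator rotates two coordinates and feeds the *amplitude* of the rotation into a third. The Byzantine workers make the aggregation error oscillate at a resonant frequency. The third coordinate turns this oscillation into a bias that averaging the iterates cannot remove. A method must therefore damp all frequencies in a band whose endpoints have ratio of order $\kappa$, yet too much damping slows it down. A rational function of degree $2k$ can balance these requirements only to a limited accuracy.

The proof has two further consequences (Appendix C.5).

1. In Theorem 4, $k$ may be replaced by the order of the recursion that remains when the aggregator is the exact mean. For example, any implementation of plain SGDA within Definition 1 pays $\sqrt\kappa$, however many buffers it uses.
2. For some $(\delta,O(c))$-robust aggregators, Theorems 2 and 4 hold with $c\delta$ in place of $\delta^2$. As guarantees for *all* robust aggregators, Theorems 1 and 3 are thus also tight in $c\delta$.

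## 3 Conclusion

Client momentum removes the need for large batches in Byzantine-tolerant VIs. Its sample cost is governed by memory through $\Phi_k(\kappa)$.

The lower bound has a limited scope. It concerns constant coefficients, one aggregated vector per round, aggregators without memory, and guarantees that persist after round $T$. It does not cover parameter schedules, including the alternating steps of extragradient. For a prescribed aggregator, a gap between $\delta^2$ and $c\delta$ remains. We also leave open whether the additive term $k\kappa$ can be reduced to $\kappa$.

## A Auxiliary Results

We identify a sequence with its generating series, so multiplication by $z$ is a delay of one round. A bar denotes the average from Definition 1.

Let $y_\circ^t$ be the message of a fictitious regular worker that receives $F(x^t)$ without noise. Put $e^t=\hat y^t-y_\circ^t$.

**Lemma A.1.** $\mathbb E\|e^t\|^2\le\chi\sigma_t^2$.

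*Proof.* For regular $i$, we have $y_i^t-y_\circ^t=\sum_{j<t}h_{t-j}(g_i^j-F(x^j))$. The noise terms for distinct pairs $(i,j)$ are orthogonal in $L^2$. Hence Definition 2 applies, and the regular average has mean squared distance at most $\sigma_t^2/G$ from $y_\circ^t$. Thus $\mathbb E\|e^t\|^2\le2c\delta\rho_t^2+2\sigma_t^2/G$. ∎

**Lemma A.2.** If $(f_t)$ is bounded and $|\bar f_t|\le\eta$ for all $t\ge T$, then $\limsup_{r\uparrow1}(1-r)\big|\sum_tf_tr^t\big|\le\eta$.

*Proof.* We have $\sum_tf_tr^t=(1-\theta r)\sum_tN_t\bar f_tr^t$ and $(1-r)(1-\theta r)\sum_tN_tr^t=1$. The terms with $t<T$ vanish in the limit. ∎

**Lemma A.3.** Let $f$ be an odd real rational function of degree at most $m$. Suppose $0<f_1\le f\le f_2$ on a measurable set $E\subset(0,\infty)$. Then
$$\int_E\frac{dy}y\le m\Big(\ln\frac{f_2}{f_1}+\pi\Big).$$

*Proof.* Put $\varrho(w)=1/|w|$ on the annulus $f_1e^{-\pi/2}\le|w|\le f_2e^{\pi/2}$, and $\varrho=0$ elsewhere.

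For $y\in E$, the function $f$ maps the upper and lower semicircles of radius $y$ to curves joining $f(y)$ and $-f(y)$. Each curve has $\varrho$-length at least $\pi$. Indeed, if it stays in the annulus, its argument changes by at least $\pi$. Otherwise it twice crosses a collar of logarithmic width $\pi/2$.

By Cauchy–Schwarz, $\int_0^{2\pi}(\varrho(f)|f'|)^2(ye^{i\omega})\,y^2\,d\omega\ge2\pi$. Integrate this against $dy/y$. Since $f$ takes each value at most $m$ times,
$$2\pi\int_E\frac{dy}y\le\iint_{\mathbb C}\varrho(f)^2|f'|^2\le m\iint_{\mathbb C}\varrho^2=2\pi m\Big(\ln\frac{f_2}{f_1}+\pi\Big).\qquad∎$$

## B Proofs of the Upper Bounds

### B.1 Proof of Theorem 1

Let $m^t$ be the noiseless momentum and $F^t=F(x^t)$. We use the standard shifted iterate of heavy-ball analysis (Ghadimi et al., 2015),
$$\tilde x^t=x^t-x^*-\frac{\gamma(1-\alpha)}\alpha m^t.$$
It satisfies $\tilde x^{t+1}=\tilde x^t-\gamma(F^t+e^{t+1})$. Assumption 2 and Young's inequality give
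$$-2\gamma\langle F^t,\tilde x^t\rangle\le-\gamma\mu\|x^t-x^*\|^2-\frac\gamma\ell\|F^t\|^2+\frac{\gamma^2}\alpha\big(\|F^t\|^2+\|m^t\|^2\big),$$
$$\|x^t-x^*\|^2\ge\frac12\|\tilde x^t\|^2-\frac{\gamma^2}{\alpha^2}\|m^t\|^2,\qquad -2\gamma\langle e^{t+1},\tilde x^t\rangle\le\frac{\gamma\mu}4\|\tilde x^t\|^2+\frac{4\gamma}\mu\|e^{t+1}\|^2.$$
Since $\gamma\mu\le\alpha/7$, it follows that
$$\|\tilde x^{t+1}\|^2\le\Big(1-\frac{\gamma\mu}4\Big)\|\tilde x^t\|^2+\Big(\frac{3\gamma^2}\alpha-\frac\gamma\ell\Big)\|F^t\|^2+\frac{2\gamma^2}\alpha\|m^t\|^2+\frac{5\gamma}\mu\|e^{t+1}\|^2.$$

Let $V_t=\|\tilde x^t\|^2+4\gamma^2\alpha^{-2}\|m^t\|^2$. We have $\|m^{t+1}\|^2\le(1-\alpha)\|m^t\|^2+\alpha\|F^t\|^2$ and $7\gamma^2/\alpha\le\gamma/\ell$. Therefore
$$V_{t+1}\le\Big(1-\frac{\gamma\mu}4\Big)V_t+\frac{5\gamma}\mu\|e^{t+1}\|^2.$$
Here $\sum_jh_j^2=\alpha/(2-\alpha)\le\alpha$. Lemma A.1 gives $\mathbb EV_T\le(1-\gamma\mu/4)^TR^2+20\chi\alpha\sigma^2/\mu^2$. Finally, $\|x^T-x^*\|^2\le2V_T$. ∎

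### B.2 Proof of Theorem 3

**Lemma B.1.** $\displaystyle J:=\frac1{2\pi}\int_{-\pi}^\pi\frac{|M(e^{i\omega})|^2}{1-(1-\nu)|M(e^{i\omega})|^2}\,d\omega\le7k\beta\sqrt\Lambda$.

*Proof.* Write $\omega=\sqrt5\,y\in[0,\pi]$. Since $\beta_j\le1/2$,
$$|1-(1-\beta_j)e^{i\omega}|^2=\beta_j^2+4(1-\beta_j)\sin^2(\omega/2)\ge\beta_j^2+y^2.$$
Jensen's inequality gives $|M|^2\le\sum_jw_j\beta_j^2/(\beta_j^2+y^2)$. The denominator in $J$ is thus at least
$$\nu+\frac34\sum_j\frac{w_jy^2}{\beta_j^2+y^2}.$$

As $\Lambda\ge e$, we have $w_j\ge\beta_j/(2\beta)$. For $j\ge2$ and $y\in[\beta_{j-1},\beta_j]$, keeping the terms $j-1$ and $j$ bounds the denominator below by
$$\frac{3\beta_j}{16\beta}\Big(\frac1\Lambda+\frac{y^2}{\beta_j^2}\Big).$$
The same bound holds for $j=1$ on $[0,\beta_1]$, because $\nu=\beta_1/(4\beta\Lambda)$. Each of these $k$ intervals contributes at most $\frac{8\pi}3\beta\sqrt\Lambda$ to the integral in $y$.

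For $y\ge\beta$, the integrand is at most $\beta^2/y^2$, which contributes at most $\beta$. Hence $J\le\frac{\sqrt5}\pi\big(\frac{8\pi}3k\beta\sqrt\Lambda+\beta\big)\le7k\beta\sqrt\Lambda$. ∎

*Proof of Theorem 3.* The series $M$ has nonnegative coefficients, $M(1)=1$ and $M'(1)\le k/\beta$. By convexity, $M(r)\ge1-\nu$.

Put $v^t=x^t-F(x^t)/\ell$. Assumption 2 gives
$$\|v^t-x^*\|^2\le(1-4\nu)\|x^t-x^*\|^2\le(1-\nu)^4\|x^t-x^*\|^2.\tag{3}$$

Unrolling (2), with $y_i=m_{i,1}$, gives
$$A(rz)(x-y_i)=Q(rz)\,x-\frac{P(rz)}{M(r)}\Big(x-\frac{g_i}\ell\Big).$$
In particular, $\sum_jh_jz^j=-P(rz)/(\ell M(r)A(rz))$. Replacing $rz$ by $z$ can only increase the absolute values of the coefficients. By Parseval's identity and (1),
$$\sum_jh_j^2\le\frac{16\,\varkappa^2J}{9\,\ell^2}.\tag{4}$$

For the noiseless worker, $x-y_\circ=e$, so
$$x=\frac{M(rz)}{M(r)}\,v+\frac{A(rz)}{Q(rz)}\,e.$$
Extend $x^t,v^t,e^t$ by zero to $t<0$. The coefficients of the first filter sum to one. Therefore the two-sided sequences $X^t=r^{-t}(x^t-x^*)$, $V^t=r^{-t}(v^t-x^*)$ and $E^t=r^{-t}e^t$ satisfy
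$$X=\frac{M(z)}{M(r)}V+\frac{A(z)}{Q(z)}E.$$

Set $V^t=E^t=0$ for $t>T$. This makes both sequences square summable and does not change $X^t$ for $t\le T$. By (1), $(1-\nu)|M|^2+\varkappa^2|A/Q|^2=1$ on the circle. Cauchy–Schwarz at each frequency and Parseval's identity give
$$\sum_{t\le T}\|X^t\|^2\le(1-\nu)^{-3}\sum_{t\le T}\|V^t\|^2+\varkappa^{-2}\sum_{t\le T}\|E^t\|^2.$$

For $t\ge0$, apply (3). For $t<0$, use $V^t=X^t=-r^{-t}x^*$ and $(1-\nu)^{-3}\le1+6\nu$. Rearranging yields
$$\sum_{t=0}^Tr^{-2t}\|x^t-x^*\|^2\le\frac{6R^2}{r^{-2}-1}+\frac1{\nu\varkappa^2}\sum_{t=0}^Tr^{-2t}\|e^t\|^2.$$

Take expectations and use Lemma A.1 with (4). Keeping only $t=T$ on the left proves boundedness. Dividing instead by $\sum_{t=0}^Tr^{-2t}$ and applying Jensen's inequality gives
$$\mathbb E\|\bar x^T-x^*\|^2\le\frac{6R^2}{r^{-2T-2}-1}+\frac{64\,\kappa J\chi\sigma^2}{9\,\ell^2}.$$
Lemma B.1 and $\beta=4k\kappa/\tau$ finish the proof. ∎

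## C Proofs of the Lower Bounds

### C.1 Steering the Aggregator

Write points of $\mathbb R^3$ as $(u,w)\in\mathbb C\times\mathbb R$, and let $\mathbf e=(1,0)$. The oracle adds Gaussian noise of variance $\sigma^2$ along $\mathbf e$. A regular message is then $y_\circ^t+X_i^t\mathbf e$, where the $X_i^t\sim\mathcal N(0,\sigma_t^2)$ are independent over $i$.

The Byzantine set is drawn once, uniformly at random. Its members send $y_\circ^t+Z_j^t\mathbf e$, where $Z^t$ is computed from $X^t$ and independent randomness. By equivariance, **the process $(e^t)$ does not depend on $F$.**

We will also draw independent uniform signs. The guarantees of Definition 3 hold for each of the finitely many choices of set and signs, and hence on average.

**Lemma C.1.** Let $\eta_t=\delta\sigma_t/8$. There are two rules for choosing $Z^t$ whose errors $e_+^t,e_-^t$ satisfy
$$\|\mathbb Ee_+^t-\mathbb Ee_-^t-\eta_t\mathbf e\|\le\eta_t/4.$$

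*Proof.* If $\sigma_t=0$, this follows from Lemma A.1. Otherwise, let $(U_i,V_i)_{i\le G}$ be independent maximal couplings of $\mathcal N(0,\sigma_t^2)$ and $\mathcal N(\eta_t,\sigma_t^2)$. Then
$$\mathbb P(U_i\ne V_i)\le\frac{\eta_t}{\sqrt{2\pi}\,\sigma_t}\le\frac\delta{20}.$$
Let $\mathcal E$ be the event that at most $B$ pairs differ. Its complement has probability at most $\binom GB(\delta/20)^B\le(e/20)^B\le4^{-B}$.

On $\mathcal E$, form a multiset $\mathcal M$ of size $n$ from all the $U_i$, those $V_i$ that differ from $U_i$, and zeros. It contains both the list $(U_i)$ and the list $(V_i)$. The rules are:

- **Rule $+$.** Regard the regular noises as $U_i$ and sample the $V_i$ conditionally. Use the remaining $B$ elements of $\mathcal M$ as $Z^t$, in random order.
- **Rule $-$.** Regard the regular noises as $V_i-\eta_t$ and sample the $U_i$ conditionally. Use the remaining $B$ elements of $\mathcal M-\eta_t$, in random order.

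Outside $\mathcal E$, both rules use $Z^t=0$.

The Byzantine set is uniform, so the $n$ inputs are exchangeable conditionally on $\mathcal E$. They form a uniformly random ordering of $\mathcal M$ under the first rule, and of $\mathcal M-\eta_t$ under the second. Equivariance gives
$$\mathbb E[e_+^t\mathbf 1_{\mathcal E}]-\mathbb E[e_-^t\mathbf 1_{\mathcal E}]=\mathbb P(\mathcal E)\,\eta_t\mathbf e.$$
By Lemma A.1 and Cauchy–Schwarz, the norm in the statement is at most $4^{-B}\eta_t+2^{1-B}\sqrt\chi\,\sigma_t$. Since $\sqrt\chi\le2(1+c)$, condition (L) makes this at most $\eta_t/4$. ∎

### C.2 Necessary Conditions on a Method

Let $H(z)=\sum_jh_jz^j$. By Definition 1, $y_\circ=HF+H_1\hat y$ and $x=H_2\hat y$ for scalar series $H_1,H_2$, with $H(0)=H_1(0)=0$. Here $F$ stands for the sequence $F(x^t)$. Hence
$$x=S\,(HF+e),\qquad S=\frac{H_2}{1-H_1}.$$

The noiseless worker and the server form a linear system with $k$ states and inputs $(F,e)$. By Cramer's rule, there are real polynomials $a,b,D$ of degree at most $k$ with
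$$D\,x=-b\,\frac F{2\mu}+a\,e,\qquad b=-2\mu\,aH,\qquad D(0)=1,\quad b(0)=0.\tag{5}$$
After cancellation, we may assume that the three polynomials have no common root.

Let $K=\kappa/4$, and let $\mathcal D\subset\mathbb C$ be the closed disc with diameter $[1,K]$. Define
$$p=D+b,\qquad q=b+\frac DK,\qquad W=\frac pq,\qquad y_0=\frac1{12(T+1)},\qquad r_0=\frac{1-y_0}{1+y_0}.$$
For $\operatorname{Re}\zeta\ge0$, the point $\lambda=(1+\zeta)/(1+\zeta/K)$ lies in $\mathcal D$, because $(\lambda-1)/(K-\lambda)=\zeta/K$. Direct calculation gives
$$D+\lambda b=\frac{p+\zeta q}{1+\zeta/K},\qquad \operatorname{Re}\lambda\ge\frac{\operatorname{Re}\zeta}{|1+\zeta/K|^2}.\tag{6}$$

**Lemma C.2.** Suppose the method solves the problem in $T$ rounds. Then $\sigma_\infty=\lim_t\sigma_t$ is positive and finite. With $\Gamma=128\sqrt\varepsilon/(\delta\sigma_\infty)$, the following hold.

(a) $|a(z)|\sqrt{\operatorname{Re}\lambda}\le\Gamma\,|D(z)+\lambda b(z)|$ for $|z|=1$ and $\lambda\in\mathcal D$.

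(b) For $\lambda\in\mathcal D$, the polynomial $D+\lambda b$ has no zero in $|z|\le1$. On that disc, $W$ is analytic and $\operatorname{Re}W>0$.

(c) $W(r_0)\le4$.

*Proof.* **Step 1: progress.** Take $F(x)=2\mu(x-x^*)$ with $x^*=(0,\varsigma R)$ for a random sign $\varsigma$, and let $Z^t=0$. The bounded sequence $\psi_t=\mathbb E[\varsigma w^t]/R$ has generating series $b/((1-z)p)$, by (5). Since $R^2\ge4\varepsilon$,
$$|\bar\psi_t-1|\le\tfrac12\qquad(t\ge T).\tag{7}$$
Lemma A.2, applied to $\psi_t-1$, gives
$$\liminf_{r\uparrow1}\,b(r)/p(r)\ge\tfrac12.\tag{8}$$
Thus $b$, $a$ and $H$ are not identically zero, and $\sigma_\infty>0$.

**Step 2: the hard operator.** For $\lambda\in\mathcal D$ and a random sign $\varsigma$, let
$$F(u,w)=2\mu\Big(\lambda u,\ \ w-\varsigma\sqrt{\operatorname{Re}\lambda}\,|u|\Big).$$
Its zero is the origin. Let $\Delta$ denote differences between two points, and put $\Theta=\Delta w-\varsigma\sqrt{\operatorname{Re}\lambda}\,\Delta|u|$. Since $\big|\Delta|u|\big|\le|\Delta u|$,
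$$\langle\Delta F,\Delta x\rangle\ge\mu\big(\operatorname{Re}\lambda\,|\Delta u|^2+(\Delta w)^2+\Theta^2\big),\qquad \|\Delta F\|^2=4\mu^2\big(|\lambda|^2|\Delta u|^2+\Theta^2\big).$$
On $\mathcal D$ we have $\operatorname{Re}\lambda\ge1$ and $|\lambda|^2\le K\operatorname{Re}\lambda$. So $F$ is $\mu$-strongly monotone and $\ell$-cocoercive.

Neither $e^t$ nor $u^t$ depends on $\varsigma$. The last coordinate of (5) therefore gives
$$p(z)\sum_t\mathbb E[\varsigma w^t]z^t=b(z)\sqrt{\operatorname{Re}\lambda}\,\sum_t\mathbb E|u^t|\,z^t.$$
We have $|\mathbb E[\varsigma\bar w^t]|\le\sqrt\varepsilon$ for $t\ge T$. By Lemma A.2 and (8),
$$\limsup_{r\uparrow1}\,(1-r)\sum_t\mathbb E|u^t|\,r^t\le\frac{2\sqrt\varepsilon}{\sqrt{\operatorname{Re}\lambda}}.\tag{9}$$

**Step 3: resonance.** Draw a second sign $\varsigma'$. Given numbers $\phi_t\in[-1,1]$, use rule $+$ in round $t$ with probability $(1+\varsigma'\phi_t)/2$, and rule $-$ otherwise. Let $d_t$ be the complex coordinate of
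$$\mathbb E[\varsigma'e^t]=\tfrac12\phi_t\,(\mathbb Ee_+^t-\mathbb Ee_-^t).$$
By (5),
$$(D+\lambda b)(z)\sum_t\mathbb E[\varsigma'u^t]z^t=a(z)\sum_td_tz^t.\tag{10}$$

Fix $\omega$ and $0<s<\sigma_\infty$. Take $\phi_t=(s/\sigma_t)\cos\omega t$ once $\sigma_t\ge s$, and $\phi_t=0$ before that. By Lemma C.1, for all large $t$,
$$d_t=\frac{\delta s}{16}(1+\epsilon_t)\cos\omega t,\qquad |\epsilon_t|\le\tfrac14.$$
Since $\lim_{r\uparrow1}(1-r)\sum_tr^t\cos^2\omega t\ge1/2$, taking real parts gives
$$\liminf_{r\uparrow1}\,(1-r)\Big|\sum_td_tr^te^{i\omega t}\Big|\ge\frac{\delta s}{64}.$$

Evaluate (10) at $re^{i\omega}$, multiply by $1-r$, and use (9). In the limit,
$$s\,|a(e^{i\omega})|\sqrt{\operatorname{Re}\lambda}\le\frac{128\sqrt\varepsilon}\delta\,\big|(D+\lambda b)(e^{i\omega})\big|.$$
As $a\not\equiv0$, this forces $\sigma_\infty<\infty$. Letting $s\uparrow\sigma_\infty$ proves (a).

**Step 4: stability.** Suppose $(D+\lambda b)(z_0)=0$ with $|z_0|\le1$. Necessarily $z_0\ne0$. We claim that $a(z_0)=0$.

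On the circle, this follows from (a). Inside the circle, take $\phi_t=1$ at a single time with $\sigma_t>0$, and $\phi_t=0$ otherwise. The series on the right of (10) is then a nonzero monomial. The series on the left has bounded coefficients and converges at $z_0$. This proves the claim.

The rational function $H$ has square-summable coefficients, so it has no pole in $|z|\le1$. By (5), $b(z_0)=0$, and then $D(z_0)=0$. This contradicts the absence of a common root.

Taking $\lambda=K$ shows that $q\ne0$ on the disc. By (6), $W\ne-\zeta$ whenever $\operatorname{Re}\zeta\ge0$. This proves (b).

**Step 5: speed.** The function $1/W=1/K+(1-1/K)\,b/p$ has positive real part on the closed disc. Let $f_t$ be the partial sums of its Taylor coefficients. Then $f_t=1/K+(1-1/K)\psi_t$, so (7) also holds for $f_t$. Moreover,
$$\Sigma_t:=\sum_{j\le t}f_j=\frac1{2\pi}\int_{-\pi}^\pi\operatorname{Re}\frac1{W(e^{i\omega})}\,\Big|\sum_{j\le t}e^{ij\omega}\Big|^2d\omega\ge0.$$

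For $t>T$,
$$\Sigma_t-\Sigma_T=N_t\bar f_t+(1-\theta)\sum_{T<j<t}N_j\bar f_j-\theta N_T\bar f_T.$$
If every $\bar f_j$ is replaced by $1$, the right side equals $t-T$. By (7), it is therefore at least $(t-T)/2-(T+1)$. Thus $\Sigma_t\ge\frac12\max\{t-3T-2,0\}$ for all $t$, and
$$\frac1{W(r_0)}=(1-r_0)^2\sum_t\Sigma_tr_0^t\ge\frac12r_0^{3T+3}\ge\frac14.$$
The last step uses $r_0\ge1-1/(6T+6)$. This proves (c). ∎

### C.3 Proof of Theorem 4

Parametrize the unit circle by $z=(1-iy)/(1+iy)$ with $y\in\mathbb R$. All integrands below are evaluated at this point and are even in $y$.

**Damping cannot be large.** The Poisson formula and Lemma C.2(c) give
$$\frac1\pi\int_{\mathbb R}\frac{y_0\operatorname{Re}W}{y_0^2+y^2}\,dy=W(r_0)\le4,\qquad \frac1\pi\int_{\mathbb R}\frac{\operatorname{Re}W}{1+y^2}\,dy=W(0)=K.$$
Comparing the two integrals yields $Ky_0\le4$. Thus $T+1\ge\kappa/192$, which gives the first term of the theorem and shows that $T\ge1$. The first integral also gives
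$$\int_{y_0}^\infty\frac{\operatorname{Re}W}y\,\frac{dy}y\le I_1:=\frac{4\pi}{y_0}.\tag{11}$$

**Damping cannot be small.** At each $z$, apply Lemma C.2(a) and (6) with $\zeta=\overline{W(z)}$. This gives $|a|^2\le4\Gamma^2|q|^2\operatorname{Re}W$. Also $|b|=2\mu|a||H|$, and $\int_0^1|H|^2dy\le\pi\sigma_\infty^2/\sigma^2$ by Parseval's identity. Hence
$$\int_0^1\frac{y\,|b|^2}{|q|^2\operatorname{Re}W}\,\frac{dy}y\le I_2:=\frac{2^{18}\pi\mu^2\varepsilon}{\delta^2\sigma^2}.\tag{12}$$

**Combining the two bounds.** Put $y_1=Ky_0/32\le1$. Let
$$L=\ln\frac{y_1}{y_0}=\ln\frac\kappa{128}>4,\qquad k_0=\min\{k,L/4\}\ge1.$$
Let $E$ be the set of $y\in[y_0,y_1]$ at which
$$\frac{\operatorname{Re}W}y\le\frac{I_1}{k_0}\qquad\text{and}\qquad\frac{y\,|b|^2}{|q|^2\operatorname{Re}W}\le\frac{I_2}{k_0}.$$
By (11), (12) and Markov's inequality, $\int_Edy/y\ge L-2k_0>0$.

On $E$ we have $\operatorname{Re}W\le I_1y_1\le K/2$. Since $(1-1/K)\,b=q\,(1-W/K)$, it follows that $|b|\ge|q|/2$ there. Therefore
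$$f(y):=\frac{(1+y^2)\operatorname{Re}(p\bar q)}{y\,|b|^2}\qquad\text{satisfies}\qquad\frac{k_0}{I_2}\le f\le\frac{8I_1}{k_0}\quad\text{on }E,\tag{13}$$
where $\bar q$ is the complex conjugate.

The function $f$ is odd and rational, of degree at most $2k$. To see this, multiply $p,q,b$ by $(1+iy)^k$. They become polynomials $\tilde p,\tilde q,\tilde b$ in $iy$, with real coefficients and degree at most $k$. Since $b(0)=0$, we have $\tilde b=(1-iy)b_1$ with $\deg b_1\le k-1$. So
$$f=\frac{\operatorname{Re}\big(\tilde p\,\overline{\tilde q}\big)}{y\,|b_1|^2}.$$
The numerator is even of degree at most $2k$, and the denominator is odd of degree at most $2k-1$.

*Case $k\le L/4$.* Lemma A.3 and (13) give $L-2k\le2k\big(\ln(8I_1I_2/k^2)+\pi\big)$. Equivalently,
$$8I_1I_2\ge e^{-1-\pi}\,k^2\,(\kappa/128)^{1/(2k)}.$$

*Case $k>L/4$.* Since $E$ is nonempty, (13) gives $8I_1I_2\ge L^2/16$. Here $L\ge\frac6{13}\ln\kappa$, so $\min\{k,\lfloor\ln\kappa\rfloor\}$ lies between $\frac19\ln\kappa$ and $\ln\kappa$. Hence $\Phi_k(\kappa)=O(L^2)$.

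In both cases $I_1I_2=\Omega(\Phi_k(\kappa))$, with an absolute constant. The theorem follows because
$$I_1I_2=48\cdot2^{18}\pi^2\,(T+1)\,\frac{\mu^2\varepsilon}{\delta^2\sigma^2}.\qquad∎$$

### C.4 Proof of Theorem 2

Put $\gamma'=2\mu\gamma$. For M-SGDA-RA,
$$D=(1-z)\big(1-(1-\alpha)z\big),\qquad a=-\gamma\big(1-(1-\alpha)z\big),\qquad b=\gamma'\alpha z,\qquad \sigma_\infty^2\ge\frac{\alpha\sigma^2}2.$$

**Accuracy.** Lemma C.2(a) at $z=\lambda=1$ gives $\Gamma\ge1/(2\mu)$. Hence $\alpha\le2^{17}\mu^2\varepsilon/(\delta^2\sigma^2)$.

**Stability.** By Lemma C.2(b), $\Psi=-D/b$ takes no value in $\mathcal D$ on $0<|z|\le1$. It is real on $[-1,0)$ and tends to $+\infty$ as $z\uparrow0$. Thus $\Psi(-1)>K$. On the circle,
$$\Psi(e^{i\omega})=\frac{(2-\alpha)(1-\cos\omega)+i\alpha\sin\omega}{\gamma'\alpha}.$$
Since $\Psi(1)=0$, some $\omega$ has $\operatorname{Re}\Psi=2$. At this $\omega$,
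$$(\operatorname{Im}\Psi)^2\le\frac{2(1-\cos\omega)}{\gamma'^2}\le\frac{4\alpha}{\gamma'}.$$
The point lies outside $\mathcal D$, so $K-2<4\alpha/\gamma'$.

**Speed.** Put $u=D(r_0)/b(r_0)\ge(1-r_0)/\gamma'\ge y_0/\gamma'$. Lemma C.2(c) reads $(1+u)/(1+u/K)\le4$, which forces $u\le4$. Hence $\gamma'\ge y_0/4$.

The last two estimates give $\alpha\ge(K-2)/(192(T+1))$. Comparing with the first proves the theorem, since $T\ge1$. ∎

### C.5 The Two Consequences in Section 2.3

1. The number $k$ enters Appendix C.3 only through the degree of $f$, and $f$ depends only on the ratio $b/D$. So $k$ may be replaced by the degree of $b/D$ in lowest terms. By (5), this is the order of the recursion with $e=0$. For SGDA it equals one.

2. Take any equivariant $(\delta,c)$-robust rule. Define a new rule by projecting the plain mean of all messages onto the ball of radius $10\sqrt{c\delta}\,\rho_t$ around the old output. The new rule is equivariant and $(\delta,121c)$-robust.

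   Let all $Z_j^t$ equal a common value tending to $\pm\infty$. The old output stays bounded in $L^2$, so the difference between the new and old outputs tends to $\pm10\sqrt{c\delta}\,\rho_t\mathbf e$ in $L^1$. The old error has mean of norm at most $\sqrt{c\delta}\,\rho_t$. Hence Lemma C.1 holds with $\eta_t=20\sqrt{2c\delta}\,\sigma_t$. The remaining arguments use $\delta$ only through the ratio $\eta_t/\sigma_t$, so $\delta^2$ is replaced by a constant multiple of $c\delta$. ∎
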